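\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mO}{\boldsymbol{\Omega}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
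\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cost}{cost}

\title{Learning Conditional Independence Structure from Low-order Conditional Variances of Uncorrelated Vector Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independence graph of a temporally uncorrelated, nonstationary Gaussian process can be read off its time-averaged conditional variances, if the conditioning sets may be as large as the maximum degree $s$. We determine how much smaller these sets can be. For covariance matrices with spectrum in $[1,\beta]$ and edges of average strength at least $\rho$, the smallest sufficient size $m^*$ is of order $\min\{s,\log(1/\rho)\}$. Once $s$ exceeds a fixed power of $\log(1/\rho)$, we have $m^*=(1+o(1))\log(1/\rho)/\log(1/k)$, where $k$ is the Jacobi elliptic modulus with nome $(\sqrt\beta-1)^2/(\sqrt\beta+1)^2$. The constant grows exponentially in $\sqrt\beta$, whereas for i.i.d.\ samples it grows at most linearly. We also determine the accuracy to which conditional variances of low order must be known. An explicit extrapolation method attains both limits.
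\end{abstract}

\section{Introduction}

Let
\[
\vx[n]=(x_1[n],\ldots,x_d[n])^T\in\mathbb{R}^d,\qquad n=1,\ldots,N,
\]
be independent zero-mean Gaussian vectors whose covariance matrices $\mC[n]$ change with $n$. Graphical model selection (GMS) for this process asks for its conditional independence graph (CIG), which is the union of the graphs of the individual samples. Tran Quang and Jung \cite{TJ} solved this problem by comparing the time-averaged conditional variances
\begin{equation}\label{eq:V}
V^{(r,\cT)}:=\frac1N\sum_{n=1}^N\var\big\{x_r[n]\,\big|\,\vx_{\cT}[n]\big\}
\end{equation}
over all sets $\cT$ of at most $s$ components, where $s$ bounds the degree of the CIG. We call $|\cT|$ the \emph{order} of \eqref{eq:V}. Estimating a conditional variance of order $m$ by local regression requires $m+1$ components to be recorded together, and their covariance to stay nearly constant for $m+1$ samples. This leads to the question we study: \emph{what is the lowest order at which the conditional variances \eqref{eq:V} determine the CIG?}

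Existing conditional variance methods for general graphs condition on sets at least as large as a neighborhood. This is so for the refined analysis of the nonstationary model in \cite{TAJ}, and for the methods of \cite{MVL,KKMM} for i.i.d.\ data. Tests of lower order have been studied for i.i.d.\ data. They either target a surrogate graph \cite{WB} or assume walk-summability and small local separators \cite{ATHW}. For a single covariance matrix, conditional variances of low order are equivalent to small principal minors, and what those determine is well understood \cite{RKT,UBMR}. That theory does not survive the time average in \eqref{eq:V}.

\paragraph*{Contributions:}
We answer the question for all graphs of degree at most $s$, in terms of the minimum edge strength $\rho$ and the eigenvalue bound $\beta$ (Theorem~\ref{thm:main}). The lowest sufficient order is proportional to $\min\{s,\log(1/\rho)\}$. The order $s$ used in \cite{TJ} cannot be lowered even by one if $\rho$ is exponentially small in $s$, but it can be lowered to $O(\log s)$ if $\rho$ is polynomially small. For $s\ge\log^{15}(1/\rho)$ we find the sharp constant, and the sharp exponent in the trade-off between order and accuracy. The lower bounds hold for every method that sees the process only through the numbers \eqref{eq:V}.

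Our method combines known ideas. These are polynomial approximation of an inverse matrix \cite{DMS,KV}, extrapolation of a set function from small sets \cite{LN}, and truncation after a holomorphic change of variable \cite{Bar}. Analyticity in a sampling probability, on which it rests, has a counterpart in homogenization \cite{DG}. The limits of extrapolating an \emph{arbitrary} analytic function are also known, see, e.g., \cite{DT}. Most of our work goes into the converse. There we show that differences of conditional variances of uncorrelated processes are as hard to extrapolate as arbitrary analytic functions on a certain ellipse.

\paragraph*{Outline:}
Section~\ref{sec:problem} defines the class of processes and the notion of a sufficient order. Section~\ref{sec:gms} develops the GMS method and states its optimality. The lower bounds are proved in the Appendix.

\paragraph*{Notation:}
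We write $[p]=\{1,\ldots,p\}$, $\mA_{\cS\cT}$ for a submatrix, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\mA\|_\infty$ for the largest absolute row sum. The Chebyshev polynomial of degree $\ell$ is $T_\ell$. Logarithms are natural. The symbols $c$ and $c'$ denote small and large positive constants that may change from line to line, and $f\lesssim g$ means $f\le c'g$. Constants depend only on $\beta$ and on parameters that are declared fixed. Asymptotic statements refer to $\rho\to0$ with $\beta$ fixed, unless stated otherwise.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{TJ}. The samples $\vx[n]$ are independent and Gaussian, with mean zero, covariance matrices $\mC[n]$ and precision matrices $\mK[n]=\mC[n]^{-1}$. The eigenvalues are normalized as in \cite{TAJ}.

\begin{assumption}\label{as:eig}
For a known $\beta>1$ and all $n$, we have $\mI\preceq\mC[n]\preceq\beta\mI$.
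\end{assumption}

\subsection{Conditional Independence Graph}

The CIG has node set $[d]$. Two nodes $a\ne b$ are adjacent if and only if $K_{ab}[n]\neq0$ for some $n$. The neighborhood of $r$ is denoted by $\cN(r)$, and the strength of an edge is measured by
\[
\rho_{a,b}:=\frac1N\sum_{n=1}^N\big(K_{ab}[n]/K_{aa}[n]\big)^2 .
\]

\begin{assumption}\label{as:rho}
We have $\rho_{a,b}\ge\rho$ whenever $b\in\cN(a)$.
\end{assumption}

\begin{assumption}\label{as:deg}
We have $|\cN(r)|\le s$ for every node $r$.
\end{assumption}

Let $\mathcal P(s,\rho)$ be the class of processes, of any dimension and length, that satisfy Assumptions \ref{as:eig}--\ref{as:deg}. Conditional variance testing \cite{TJ,TAJ} rests on the inequality
\begin{equation}\label{eq:gap}
V^{(r,\cS)}\ge V^{(r,\cN(r))}+\rho\,|\cN(r)\setminus\cS|,\qquad\text{with equality if }\cN(r)\subseteq\cS .
\end{equation}
To see it, write $x_r[n]$ as $-\sum_{j\neq r}(K_{rj}[n]/K_{rr}[n])x_j[n]$ plus an independent error. Since $\mC[n]\succeq\mI$, the conditional variance of the sum given $\vx_\cS[n]$ is at least $\sum_{j\notin\cS\cup\{r\}}(K_{rj}[n]/K_{rr}[n])^2$. Taking $\cS=\emptyset$ in \eqref{eq:gap} shows that no degree can exceed $(\beta-1)/\rho$.

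\subsection{Sufficient Order and Accuracy}

We call a pair $(m,\eta)$ \emph{sufficient} if the following holds. Whenever two processes in $\mathcal P(s,\rho)$ have the same dimension, and their values $V^{(r,\cT)}$ differ by at most $\eta$ for all $r$ and all $|\cT|\le m$, they have the same CIG. We study
\[
m^*:=\min\{m:(m,0)\text{ is sufficient}\},\qquad
\eta^*(m):=\sup\{\eta:(m,\eta)\text{ is sufficient}\}.
\]
By \eqref{eq:gap}, $m^*\le s$ and $\eta^*(s)\ge\rho/4$.

To estimate \eqref{eq:V} from one realization, \cite{TJ} also assumes a slowly varying covariance:
\begin{equation}\label{eq:slow}
\|\mC[n]-\mC[n']\|_\infty\le\kappa\,|n-n'|/N .
\end{equation}
The definitions of $m^*$ and $\eta^*$ do not restrict $\kappa$. The processes in our lower bounds can be chosen to satisfy \eqref{eq:slow} for arbitrarily large $N$, with a $\kappa$ that does not depend on $N$.

\section{GMS via Conditional Variance Extrapolation}\label{sec:gms}

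We first show that the conditional variance given a random part of a set $\cS$ is essentially an analytic function of the size of that part. The GMS method evaluates this function on small parts and continues it to all of $\cS$.

\subsection{Conditional Variance Extrapolation}

For $0<q<1$, let $\cB_q$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $1/q$. Let
\[
k(q):=4q\prod_{i\ge1}\Big(\frac{1+q^{4i}}{1+q^{4i-2}}\Big)^4\in(0,1)
\]
be the Jacobi elliptic modulus with nome $q^2$, and let $\mathsf K$ be the corresponding quarter period. The classical map
$\psi_q(\cos\vartheta):=k(q)\,\mathrm{sn}^2(\mathsf K\vartheta/\pi;k(q))$
takes $\cB_q$ conformally onto the unit disc (cf.\ \cite[Ch.~VI]{Neh}). It is real on the real axis, and $\psi_q(1)=0$, $\psi_q(-1)=k(q)$.

We call the points $t_j:=1-2j/p$, $j=0,\ldots,p$, \emph{the grid}. We will use the following standard facts \cite{Riv,MP}.
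\begin{itemize}
\item[(F1)] A polynomial $P$ of degree at most $\ell$ satisfies Markov's inequality $\sup_{[-1,1]}|P'|\le\ell^2\sup_{[-1,1]}|P|$. Hence, if $2\ell^2\le p$, then $\sup_{[-1,1]}|P|$ is at most twice the maximum of $|P|$ on the grid. By duality, both statements hold for polynomials with values in a normed space.
\item[(F2)] A polynomial $P$ of degree at most $\ell$ satisfies $\sup_{\cB_q}|P|\le q^{-\ell}\sup_{[-1,1]}|P|$. If $g$ is analytic on $\cB_q$ with $|g|\le1$, its $\ell$th Chebyshev coefficient has modulus at most $2q^\ell$.
\item[(F3)] Suppose that a function of $\cT\subseteq[p]$ is a polynomial of degree at most $\ell$ in the indicators $1\{i\in\cT\}$. Then its average over $|\cT|=j$ is a polynomial of degree at most $\ell$ in $t_j$.
\item[(F4)] For $z=(q+1/q)/2$ and $u\in[-1,1]$, we have $(z-u)^{-1}=(z^2-1)^{-1/2}\big(1+2\sum_{\ell\ge1}q^\ell T_\ell(u)\big)$.
\end{itemize}
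From now on we set
\begin{equation}\label{eq:mu}
q:=\frac{\sqrt\beta-1}{\sqrt\beta+1},\qquad k:=k(q),\qquad \mu:=\frac{\log(1/\rho)}{\log(1/k)} ,
\end{equation}
so that $k^\mu=\rho$.

Consider a node $r$ and a set $\cS\not\ni r$ with $|\cS|\le p$. Pad $\cS$ with dummy indices to size $p$. Let $v_j$ be the average of $V^{(r,\cT\cap\cS)}$ over the $j$-element subsets $\cT$ of the padded set. Then $v_j$ involves only orders up to $j$, and $v_p=V^{(r,\cS)}$.

\begin{lemma}\label{lem:analytic}
Fix $q_+\in(q,1)$, and let $D$ be a positive integer with $2D^2\le p$. There is a polynomial $f$ such that $|f|\lesssim1$ on $\cB_{q_+}$ and $|v_j-f(t_j)|\lesssim q^D$ for $j=0,\ldots,p$.
\end{lemma}

\begin{proof}
By averaging over $n$, it suffices to treat one matrix $\mC$. Write $\mC=\frac{\beta-1}{2}(z\mI-\mA)$, where $z=\frac{\beta+1}{\beta-1}=(q+1/q)/2$ and $\|\mA\|\le1$. By (F4), for $\cT\subseteq\cS$,
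\[
\var\{x_r|\vx_\cT\}=C_{rr}-\mC_{r\cT}(\mC_{\cT\cT})^{-1}\mC_{\cT r}
=C_{rr}-\sum_{\ell\ge0}\alpha_\ell\,\mC_{r\cT}T_\ell(\mA_{\cT\cT})\mC_{\cT r},
\]
with $|\alpha_\ell|\lesssim q^\ell$. The $\ell$th quadratic form is bounded by $\beta^2$. Expanding the matrix products shows that it has degree at most $\ell+1$ in the indicators of $\cT$. For $\ell<D$, (F3), (F1) and (F2) show that its average is a polynomial in $t_j$ bounded by $2\beta^2q_+^{-\ell-1}$ on $\cB_{q_+}$. We obtain $f$ by discarding the terms with $\ell\ge D$.
\end{proof}

We extrapolate by Lagrange interpolation in the variable $w=\psi_{q_+}(t)$. Put $k_+:=k(q_+)$. For integers $1\le\nu\le m\le p$ and $i=0,\ldots,\nu$, define
\[
j_i:=i\lfloor m/\nu\rfloor,\qquad w_i:=\psi_{q_+}(t_{j_i}),\qquad
\lambda_i:=\prod_{l\ne i}\frac{k_+-w_l}{w_i-w_l}.
\]
Given estimates of the conditional variances of order at most $m$, let $\hat v_j$ be the resulting estimate of $v_j$, and set
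\begin{equation}\label{eq:extrap}
\widetilde V^{(r,\cS)}:=\sum_{i=0}^\nu\lambda_i\hat v_{j_i}.
\end{equation}

\begin{lemma}\label{lem:extrap}
If $m\le cp$, $2D^2\le p$ and all estimates have error at most $\eta$, then
\[
\big|\widetilde V^{(r,\cS)}-V^{(r,\cS)}\big|\lesssim\Big(\frac{k_+}{1-c'm/p}\Big)^{\nu}+\Big(\frac{c'p}{m}\Big)^{\nu}(\eta+q^D).
\]
\end{lemma}

\begin{proof}
On $[-1,1]$, the derivative of $\psi_{q_+}$ is bounded and bounded away from zero. Thus $0\le w_i\le c'm/p\le k_+$ and $|w_i-w_l|\ge c|i-l|m/(\nu p)$. It follows that
\[
\sum_i|\lambda_i|\le\Big(\frac{\nu p}{cm}\Big)^\nu\sum_i\frac1{i!(\nu-i)!}\le\Big(\frac{c'p}{m}\Big)^\nu .
\]
The function $\varphi:=f\circ\psi_{q_+}^{-1}$ is analytic on the unit disc and satisfies $|\varphi|\lesssim1$. Hermite's formula gives
\[
\varphi(k_+)-\sum_i\lambda_i\varphi(w_i)=\frac1{2\pi\mathrm i}\oint\frac{\varphi(w)}{w-k_+}\prod_{i=0}^\nu\frac{k_+-w_i}{w-w_i}\,dw .
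\]
Letting the contour tend to the unit circle bounds this by the first term of the claim. The second term accounts for the errors $|\hat v_{j_i}-\varphi(w_i)|\lesssim\eta+q^D$ and $|v_p-\varphi(k_+)|\lesssim q^D$.
\end{proof}

\subsection{The GMS method}

Algorithm~\ref{alg} applies the test \eqref{eq:gap} to the extrapolated values \eqref{eq:extrap}.

\begin{algorithm}[h]
\caption{GMS from conditional variances of order at most $m$}\label{alg}
\textbf{Input:} estimates of $V^{(r,\cT)}$ for $|\cT|\le m$; parameters $s,\rho,\nu,p,q_+$
\begin{algorithmic}[1]
\For{each node $r$}
\State compute $\widetilde V^{(r,\cS)}$ for all $\cS\not\ni r$ with $|\cS|\le s$
\State let $\widehat\cN(r)$ be a smallest $\cS$ with $\widetilde V^{(r,\cS)}\le\min_{\cS'}\widetilde V^{(r,\cS')}+\rho/2$
\EndFor
\end{algorithmic}
\textbf{Output:} the graph that joins each $r$ to the nodes of $\widehat\cN(r)$
\end{algorithm}

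\begin{theorem}\label{thm:upper}
Fix $\varepsilon>0$, and let $\nu=\lceil(1+\varepsilon)\mu\rceil$ and $p=\max\{s,\lceil\log^3(1/\rho)\rceil\}$. There are $q_+\in(q,1)$ and $c_1>0$ such that the following holds for all sufficiently small $\rho$. If $\nu\le m\le c_1p$ and all input errors are at most
\begin{equation}\label{eq:eta}
\eta=(c_1m/p)^\nu ,
\end{equation}
then Algorithm~\ref{alg} returns the CIG of every process in $\mathcal P(s,\rho)$.
\end{theorem}

\begin{proof}
Choose $q_+$ so close to $q$ that $k_+^{1+\varepsilon}<k$. Apply Lemma~\ref{lem:extrap} with $D=\lfloor\sqrt{p/2}\rfloor$. For small $c_1$, the first term of the bound and the term containing $\eta$ are $o(k^\mu)=o(\rho)$. So is the term containing $q^D$, because $D/(\mu\log p)\to\infty$. All extrapolation errors are therefore below $\rho/4$. By \eqref{eq:gap}, the sets that pass the test in line 3 are exactly those containing $\cN(r)$.
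\end{proof}

The input can be estimated from blocks of only $L=m+1$ samples. In each block, regress $x_r$ on $\vx_\cT$ and divide the residual sum of squares by $L-|\cT|$. Then average over the blocks, assuming that $L$ divides $N$.

\begin{corollary}\label{cor:sample}
Under \eqref{eq:slow} and the conditions of Theorem~\ref{thm:upper}, Algorithm~\ref{alg} with these estimates succeeds with probability at least $1-\delta$ if $N\ge c'L^3\big(\kappa/\eta+\eta^{-2}\log(2d^L/\delta)\big)$, with $\eta$ as in \eqref{eq:eta}.
\end{corollary}

\begin{proof}
The block statistic is unbiased for i.i.d.\ samples. It lies between $0$ and the sum of $x_r[n]^2$ over the block, so its sub-exponential norm is $\lesssim L$. Replacing all covariance matrices of a block by the first one changes the law of the at most $L^2$ variables involved by a Kullback--Leibler divergence $\lesssim L^2(\kappa L/N)^2$. The Hellinger distance is thus $\lesssim\kappa L^2/N$, and by Cauchy--Schwarz the mean of the statistic changes by $\lesssim\kappa L^3/N$. The conditional variance itself changes by $\lesssim\kappa L/N$. The bias is therefore at most $\eta/2$. Bernstein's inequality for the $N/L$ blocks and a union bound over at most $d^L$ pairs $(r,\cT)$ complete the proof.
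\end{proof}

For $m=\nu$, the order and the blocklength are $O(\log(1/\rho))$ whatever the degree, while \cite{TAJ} requires $L>3s$. The sample size remains logarithmic in $d$, but \eqref{eq:eta} makes it quasi-polynomial in $s$ and $1/\rho$. We show next that this demand on accuracy cannot be avoided.

\subsection{Optimal Order and Accuracy}

\begin{theorem}\label{thm:main}
Fix $\beta>1$ and let $\mu$ be given by \eqref{eq:mu}. There are positive constants $c,c',c_0$, depending only on $\beta$, such that the following holds.
\begin{itemize}
\item[(i)] For all sufficiently small $\rho$ and all $s\ge1$,
\[
\min\{s,\,c\log(1/\rho)\}\le m^*\le\min\{s,\,c'\log(1/\rho)\}.
\]
\item[(ii)] If $s\ge\log^{15}(1/\rho)$, then
\[
m^*=(1+o(1))\,\mu .
\]
\item[(iii)] Suppose that $\log^{15}(1/\rho)\le s\le c_0/\rho$, that $m\ge(1+\varepsilon)\mu$ for a fixed $\varepsilon>0$, and that $m=o(s)$. Then
\[
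\eta^*(m)=(m/s)^{(1+o(1))\mu}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
If the conditional variances of two processes differ by at most \eqref{eq:eta}, the exact values of one are a valid input to Algorithm~\ref{alg} for both. Thus Theorem~\ref{thm:upper}, with $\varepsilon$ arbitrarily small, and the bound $m^*\le s$ give the upper bounds on $m^*$ and the lower bound on $\eta^*(m)$. For the converse inequalities, see the Appendix.
\end{proof}

Part (i) gives $m^*=s$ exactly when $s\le c\log(1/\rho)$. The range in (iii) extends, up to a constant, to the largest possible degree $(\beta-1)/\rho$. Within that range, an accuracy polynomial in $\rho$ suffices only for orders proportional to $s$. We have not optimized the exponent $15$. For $c\log(1/\rho)<s<\log^{15}(1/\rho)$, the theorem determines $m^*$ only up to a constant factor.

The constant $1/\log(1/k)$ in (ii) is about $2.04$ for $\beta=2$ and about $11.2$ for $\beta=4$. Passing to the complementary nome $\exp(-\pi^2/\log q^{-2})$ gives
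\begin{equation}\label{eq:large}
\frac1{\log(1/k)}\sim\frac18\exp\Big(\frac{\pi^2\sqrt\beta}{4}\Big)\qquad(\beta\to\infty).
\end{equation}
This exponential growth is caused by nonstationarity. For i.i.d.\ samples the constant is at most $1/\log(1/q)\sim\sqrt\beta/2$.

\begin{proposition}
Consider two processes in $\mathcal P(s,\rho)$ with constant covariance matrices $\mC$ and $\mC'$. If their conditional variances agree up to an order $m\ge\log(1/\rho)/\log(1/q)+c'$, they have the same CIG.
\end{proposition}

\begin{proof}
Here $V^{(r,\cT)}$ is the ratio of the principal minors on $\cT\cup\{r\}$ and on $\cT$. So all principal minors of size at most $m+1$ agree. Real symmetric matrices with the same principal minors are conjugate by a diagonal sign matrix \cite{RKT}. Applying this to submatrices shows that $\mC$ and $\mC'$ have the same products of entries along closed walks with at most $m+1$ steps. Hence $P(\mC)_{ab}^2=P(\mC')_{ab}^2$ for every polynomial $P$ of degree at most $(m+1)/2$. By (F4), one such $P$ approximates $1/u$ on $[1,\beta]$ with error $\lesssim q^{m/2}$. If $K_{ab}=0$, it follows that $(K'_{ab}/K'_{aa})^2\lesssim q^m$. For the stated $m$ this ratio is less than $\rho$, so $K'_{ab}=0$. The same holds with the two processes exchanged.
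\end{proof}

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: Proof of Theorem~\ref{thm:main}}

We construct pairs of processes on the nodes $a,b,1,\ldots,p$. One has the complete graph as its CIG, and the other lacks only the edge $(a,b)$. Isolated components can be added to reach any larger dimension.

\subsection{Imitating an Edge}

Fix a rational $\sigma\in(1,\beta)$ and a rational $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
\sigma\theta^2\le1,\qquad 1<\sigma\,\frac{1-\theta}{1+\theta},\qquad \sigma\,\frac{1+\theta}{1-\theta}<\beta .
\end{equation}
Put $c_0:=\theta^2/8$. Fix also an open interval $J\ni\sigma$ whose closure lies in $(1,\beta)$. It will be specified in each application.

We call a covariance matrix $\mC$ \emph{null} if its spectrum lies in $J$ and $(\mC^{-1})_{ab}=0$. The inverses of null matrices form an open subset of a coordinate subspace, so the rational null matrices are dense among them. The \emph{gain} of $\mC$ at $\cT\subseteq[p]$ is
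\[
\Gamma_{\mC}(\cT):=\var\{x_a|\vx_\cT\}-\var\{x_a|\vx_\cT,x_b\}.
\]
Let $\gamma_\mC(t_j)$ be its average over $|\cT|=j$. For a function $f$ on the grid and $1\le m\le p+1$, define
\[
\cost_m(f):=\inf\Big\{\sum_i|\xi_i| : f(t_j)=\sum_i\xi_i\gamma_{\mC_i}(t_j)\text{ for }0\le j<m\Big\}.
\]
The sums are finite, the $\xi_i$ are real, and the $\mC_i$ are rational null matrices. An isolated edge $(a,b)$ has a constant gain. The next lemma shows that it is enough to reproduce a constant at low cost.

\begin{lemma}\label{lem:imitate}
Suppose that $|f(t_j)-1|\le\eta$ for $j<m$, and that $\cost_m(f)<M$ with $M\ge1$. If $p+1\le s$ and $\rho\le\min\{c_0/(p+1),\,c/M\}$, then $(m,\eta)$ is not sufficient.
\end{lemma}

\begin{proof}
Take a representation of $f$ with $\sum|\xi_i|<M$. We may make the $\xi_i$ rational if we relax the hypothesis to $|f-1|\le2\eta$. For $\eta>0$ this follows by continuity. For $\eta=0$ it holds because the $\xi_i$ solve a linear system with rational coefficients.

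Let $\mV(\mC)$ be the array of the numbers $\var\{x_r|\vx_\cT\}$, for all nodes $r$ and all sets $\cT\not\ni r$ of at most $m$ nodes. For a null $\mC$, let $\mC^\circ$ be obtained by setting the off-diagonal entries of row and column $b$ to zero. This matrix is again null. Fix a rational $\lambda>1$ with $\lambda^2\sup J\le\beta$, and let a subscript $\lambda$ indicate that $x_a$ is multiplied by $\lambda$. This operation keeps the spectrum in $[1,\beta]$ and preserves $K_{ab}=0$. It multiplies the entries of $\mV$ with $r=a$ by $\lambda^2$ and changes no other entry. Therefore
\[
\frac{\mV(\mC^\circ_\lambda)-\mV(\mC^\circ)-\mV(\mC_\lambda)+\mV(\mC)}{\lambda^2-1}
\quad\text{has the entries}\quad 1\{r=a,\ b\in\cT\}\,\Gamma_\mC(\cT\setminus\{b\}).
\]
Average this over the permutations of $[p]$, combine with the coefficients $\xi_i$, and add the same expression with $a$ and $b$ exchanged. The result is within $2\eta$, in every entry, of the array
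\[
\mathbf Y:=\big(1\{r=a,\,b\in\cT\}+1\{r=b,\,a\in\cT\}\big)_{r,\cT}.
\]

Let $\mC_\star$ equal $\sigma\mI$, except for the entries $\sigma\theta$ at $(a,b)$ and $(b,a)$. Then $\mV(\mC_\star)=\mV(\sigma\mI)-\sigma\theta^2\mathbf Y$. So $\mV(\mC_\star)$ is within $2\eta$ of a finite sum $\sum_i\zeta_i\mV(\mC'_i)$. Here every $\mC'_i$ has spectrum in $[1,\beta]$ and $K_{ab}=0$, the $\zeta_i$ are rational, $\sum\zeta_i=1$, and $\sum|\zeta_i|\lesssim M$. Write $\zeta_i^\pm$ for the positive and negative parts, and put $Z:=\sum\zeta_i^+=1+\sum\zeta_i^-\lesssim M$.

The first process uses $\mC'_i$ for a fraction $\zeta_i^+/(2Z)$ of the time. The second uses $\mC'_i$ for a fraction $\zeta_i^-/(2Z)$, and $\mC_\star$ for a fraction $1/(2Z)$. The remaining half of the time is the same for both. Split the pairs of nodes other than $(a,b)$ into $d=p+2$ matchings, by numbering the nodes and grouping the pairs by their sum modulo $d$. For each matching, spend a fraction $1/(2d)$ on the matrix with diagonal $\sigma$ and entries $\sigma\theta$ on that matching. All fractions are rational, so a suitable $N$ exists.

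The conditional variances of order at most $m$ of the two processes differ by at most $\eta/Z\le\eta$. Every pair other than $(a,b)$ has strength at least $\theta^2/(2d)\ge2\rho$ in both. The pair $(a,b)$ is not an edge of the first process. In the second, $\rho_{a,b}$ and $\rho_{b,a}$ equal $\theta^2/(2Z)$, which is at least $2\rho$ if $c$ is small.
\end{proof}

The two processes can be made to satisfy \eqref{eq:slow} as claimed in Section~\ref{sec:problem}. Stretch both by a large fixed multiple of an integer $R$. Let both pass through all the above matrices with $K_{ab}=0$ in the same order, ending at $\sigma\mI$. Join consecutive matrices by $R$ common samples whose precision matrices are interpolated linearly. The second process then moves to $\mC_\star$ through the correlations $\theta i/R$, $i=1,\ldots,R$. By the four-square theorem, we can insert four more samples with $0\le i\le R$ so that $\sum i^2=lR^2$ for an integer $l\le R+4$. These $R+4$ samples contribute to \eqref{eq:V} exactly like $l$ copies of $\mC_\star$ and $R+4-l$ copies of $\sigma\mI$. We delete the former from the second process and append the latter to the first. Edge strengths drop by at most a factor of two. Since $N=O(R)$ and each step has size $O(1/R)$, the constant $\kappa$ stays bounded as $R\to\infty$.

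\subsection{Markov Chains: Proof of Part (i)}

Order zero is not sufficient, since $\mC_\star$ and $\sigma\mI$ have the same diagonal. Let $1\le m\le s-1$ and $p=m$. For a nonempty $\cI\subseteq[p]$, let $x_a$, the components in $\cI$, and $x_b$ form a Markov chain in this order, with variances $\sigma$ and one-step correlation $\theta$. Let the other components be independent with variance $\sigma$. The spectrum lies between the two bounds in \eqref{eq:theta}, so these matrices are null if $J$ contains both bounds. The gain is $\sigma\theta^{2|\cI|+2}\,1\{\cT\cap\cI=\emptyset\}$. By inclusion--exclusion,
\[
\sum_{\cI\ne\emptyset}(-1)^{|\cI|+1}\,1\{\cT\cap\cI=\emptyset\}=1\qquad\text{for all }\cT\ne[p].
\]
Thus $\cost_m(1)<\theta^{-2}(1+\theta^{-2})^m$. By Lemma~\ref{lem:imitate}, $(m,0)$ is not sufficient if $m\le c\log(1/\rho)$ and $\rho$ is small. This proves (i).

\subsection{Random Reflections}

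The sharp constant requires a richer family of null matrices. Fix $0<q_0<q_1<q$, and from now on let $z:=(q_1+1/q_1)/2$. Then $(z+1)/(z-1)<\beta$, so we can choose $\zeta>0$ and $J$ such that $\zeta/(z\pm1)\in J$. Let $D$ be a sufficiently large integer, and assume $p\ge D^{14}$. On real functions on the grid, define the norms
\[
\tn{f}:=\inf_g\big\{\cost_{p+1}(g)+q_1^{-D}\max_j|f(t_j)-g(t_j)|\big\},\qquad
\|f\|_*:=\tn{(1+t+4/p)\,f}.
\]
By density, $\tn{\gamma_\mC}\le1$ for every null $\mC$. Also, $\|f\|_*\le3q_1^{-D}\max_j|f(t_j)|$.

For a grid point $y$, let $\mU$ be uniformly distributed on the symmetric orthogonal $p\times p$ matrices with trace $py$. For a grid point $t$, let $\cR\subseteq[p]$ be any set of size $p(1+t)/2$. It will be the complement of the conditioning set $\cT$. Define
\[
F(t,y):=\frac2p\,\E\Tr\,(z\mI-\mU_{\cR\cR})^{-1},\qquad
F_\ell(t,y):=\frac2p\,\E\Tr\,T_\ell(\mU_{\cR\cR}).
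\]
Then $|F_\ell|\le2$ and $F=\sum_\ell\alpha_\ell F_\ell$, where the $\alpha_\ell\lesssim q_1^\ell$ now denote the coefficients in (F4) for $q_1$.

\begin{lemma}\label{lem:gadget}
For every grid point $y$, we have $\|F(\cdot,y)\|_*\lesssim D^2$.
\end{lemma}

\begin{proof}
Fix $\mU$, and let $\vx_{[p]}$ have precision matrix $\mQ=(z\mI-\mU)/\zeta$. Note that $\|\mQ\|\le1$. Take vectors with $\|\vu\|=1$ and $\|\vv\|\le2$, and a number $h\in[0,h_0]$. Let $x_a$ and $x_b$ equal $\sqrt{h_0}\,\vu^T\vx_{[p]}$ and $\sqrt h\,\vv^T\vx_{[p]}$, respectively, plus independent noises of variance $\sigma$. They are conditionally independent given $\vx_{[p]}$. The joint covariance is within $O(\sqrt{h_0})$, in spectral norm, of the block diagonal matrix with blocks $\sigma,\sigma,\mQ^{-1}$. It is therefore null for a small constant $h_0$, which we take to be at most $q_1/(4\beta)$.

Let $\mS$ be the conditional covariance of $\vx_{[p]}$ given $\vx_\cT$. It equals $(\mQ_{\cR\cR})^{-1}$ padded with zeros. The gain is
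\[
\Gamma(\cT)=\frac{h_0h\,(\vu^T\mS\vv)^2}{\sigma+h\,\vv^T\mS\vv}.
\]
Since $h\,\vv^T\mS\vv\le q_1$, the first $D$ terms of the geometric series give a polynomial in $h$ of degree at most $D$ with error $\lesssim q_1^D$. After averaging over $|\cT|=j$, this polynomial has norm $\tn{\cdot}\lesssim1$ for every $h\in[0,h_0]$. By (F1), its derivative at $h=0$ has norm $\lesssim D^2$. So the same bound holds for the average of $(\vu^T\mS\vv)^2$. Subtracting the cases $\vv=\vu\pm\mQ\vu$, it also holds for the average of $(\vu^T\mS\vu)(\vu^T\mS\mQ\vu)$.

Now let $\vu$ be uniform on the unit sphere. Using $\mS\mQ\mS=\mS$ and $\Tr\mS\mQ=|\cR|$, we find
\[
\E_{\vu}\,(\vu^T\mS\vu)(\vu^T\mS\mQ\vu)=\frac{\Tr\mS\,\Tr\mS\mQ+2\Tr\mS\mQ\mS}{p(p+2)}=\frac{(|\cR|+2)\Tr\mS}{p(p+2)} .
\]
Its mean over $\mU$ is $\frac{\zeta p}{4(p+2)}(1+t+4/p)F(t,y)$. Convexity of the norm gives the claim.
\end{proof}

The limiting spectrum of $\mU_{\cR\cR}$ is given by Wachter's law \cite{Wac}. We need an error bound that is polynomial in $\ell$, and we derive it by the standard method of loop equations. Put
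\[
\Delta(t,y):=z^2+2tyz+t^2+y^2-1=(z+ty)^2-(1-t^2)(1-y^2),
\]
which is positive on $[-1,1]^2$.

\begin{lemma}\label{lem:loop}
There are polynomials $G_\ell(t,y)$, independent of $p$ and of degree at most $\ell+1$ in each variable, such that $|F_\ell-G_\ell|\lesssim\ell^5/p$ at grid points. On $[-1,1]^2$ they satisfy $|G_\ell|\le2$, $G_\ell(-1,y)=0$ and
\begin{equation}\label{eq:G}
G(t,y):=\sum_{\ell\ge0}\alpha_\ell G_\ell(t,y)=\frac{\sqrt{\Delta(t,y)}+tz+y}{z^2-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mW$ be diagonal, with entries $1$ on $\cR$ and $-1$ elsewhere, so that $\Tr\mW=pt$. Put $\mO:=\mU\mW$ and $\omega_\ell:=p^{-1}\Tr\mO^\ell$. An alternating word of odd length in $\mU$ and $\mW$ is conjugate to its middle letter, so its trace is $py$ or $pt$. The matrix $(\mO+\mO^{-1})/2$ is block diagonal, and its block on $\cR$ is $\mU_{\cR\cR}$. Hence $2\Tr T_\ell(\mU_{\cR\cR})=\Tr(\mI+\mW)\mO^\ell$, that is,
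\begin{equation}\label{eq:Fl}
F_\ell=\E\omega_\ell+\begin{cases}t,&\ell\text{ even},\\ y,&\ell\text{ odd}.\end{cases}
\end{equation}

Let $\mX$ run over the matrices $\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T$ with $i<j$. They satisfy $\sum_\mX\Tr(\mX\mA\mX\mB)=\Tr\mA^T\mB-\Tr\mA\Tr\mB$. The law of $\mU$ is invariant under $\mU\mapsto e^{h\mX}\mU e^{-h\mX}$. Differentiating $\E\Tr\mX\mO^\ell$ at $h=0$ gives
\[
\E\sum_{i=0}^{\ell-1}\Big(\Tr\mX\mO^i\mX\mO^{\ell-i}-\Tr\mX\mO^i\mU\mX\mW\mO^{\ell-1-i}\Big)=0 .
\]
Sum over $\mX$ and divide by $p^2$. Each term $\Tr\mA^T\mB$ is the trace of an orthogonal matrix and so has modulus at most $p$. We obtain
\begin{equation}\label{eq:loop}
\Big|\E\sum_{i=0}^{\ell-1}\omega_i\omega_{\ell-i}-e_\ell\Big|\le\frac{2\ell}p,\qquad
e_\ell:=\begin{cases}\ell\,(t^2+y^2)/2,&\ell\text{ even},\\ \ell\,ty,&\ell\text{ odd}.\end{cases}
\end{equation}
Write $\mU=\mathbf O\mU_0\mathbf O^T$, with $\mathbf O$ Haar distributed on $SO(p)$. Then $\omega_\ell$ is a $(2\ell/\sqrt p)$-Lipschitz function of $\mathbf O$ in Frobenius norm. A $1$-Lipschitz function on $SO(p)$ has variance $O(1/p)$ \cite[Sec.~4.4]{AGZ}, so $\var\omega_\ell\lesssim\ell^2/p^2$. Together with \eqref{eq:loop}, this yields
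\begin{equation}\label{eq:loop2}
\Big|\sum_{i=0}^{\ell-1}\E\omega_i\,\E\omega_{\ell-i}-e_\ell\Big|\lesssim\frac{\ell^3}p .
\end{equation}

Define $\bar\omega_\ell$ by $\bar\omega_0=1$ and $\sum_{i=0}^{\ell-1}\bar\omega_i\bar\omega_{\ell-i}=e_\ell$. By induction, $\bar\omega_\ell$ is a polynomial of degree at most $\ell$ in each of $t$ and $y$. Let $G_\ell$ be given by \eqref{eq:Fl} with $\bar\omega_\ell$ in place of $\E\omega_\ell$. For fixed rational $t$ and $y$, \eqref{eq:loop2} shows that $\E\omega_\ell\to\bar\omega_\ell$ as $p\to\infty$ through grids containing them. Hence $|\bar\omega_\ell|\le1$, $|G_\ell|\le2$ and $G_\ell(-1,y)=0$.

For $|w|<1$, put $H(w):=1+2\sum_{\ell\ge1}\E\omega_\ell\,w^\ell$, and define $\bar H$ in the same way from the $\bar\omega_\ell$. We have $H(w)=p^{-1}\E\Tr(\mI+w\mO)(\mI-w\mO)^{-1}$ with $\mO$ orthogonal. So $\operatorname{Re}H\ge(1-|w|)/2$, and in the limit $\operatorname{Re}\bar H\ge0$. By \eqref{eq:loop2}, the $\ell$th coefficient of $H^2-\bar H^2$ is $O(\ell^3/p)$. Therefore
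\[
|H-\bar H|\le\frac{|H^2-\bar H^2|}{\operatorname{Re}(H+\bar H)}\lesssim\frac1{p\,(1-|w|)^5}.
\]
Cauchy's estimate on the circle $|w|=\ell/(\ell+1)$ gives $|F_\ell-G_\ell|\lesssim\ell^5/p$ for $\ell\ge1$, and $F_0=G_0$.

Finally,
\[
\bar H(w)^2=1+4\sum_{\ell\ge1}e_\ell w^\ell=1+\frac{4w^2(t^2+y^2)+4w(1+w^2)ty}{(1-w^2)^2}.
\]
At $w=q_1$ this equals $\Delta/(z^2-1)$. So $\sum\alpha_\ell\bar\omega_\ell=\bar H(q_1)/\sqrt{z^2-1}=\sqrt\Delta/(z^2-1)$. The terms $t$ and $y$ in \eqref{eq:Fl} contribute $(tz+y)/(z^2-1)$, which proves \eqref{eq:G}.
\end{proof}

\subsection{Gains Generate All Analytic Functions}

The next lemma is a converse to Lemma~\ref{lem:analytic}. It rests on the fact that Gegenbauer polynomials diagonalize the kernel $\partial_y^2G$, with eigenvalues that decay no faster than $q_1^\ell$.

\begin{lemma}\label{lem:span}
Let $\chi(t):=(1+t)(1+t+4/p)$. If $g$ is analytic on $\cB_{q_0}$ and real on the real axis, then
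\[
\tn{\chi g}\lesssim D^9\sup_{\cB_{q_0}}|g| .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the supremum of $q_1^\ell\|P\|_*$ over all $\ell$ and all real polynomials $P$ of degree at most $\ell$ with $P(-1)=0$ and $|P|\le1$ on $[-1,1]$. It is finite, and the degrees $\ell\ge D$ contribute at most $3$. It suffices to prove $\Lambda\lesssim D^9$. Indeed, we then have $\tn{\chi T_\ell}=\|(1+t)T_\ell\|_*\lesssim D^9q_1^{-\ell}$, and the claim follows from (F2) because $q_0<q_1$.

Let $y$ be a grid point and $\ell<D$. By (F3), $F_\ell(\cdot,y)-G_\ell(\cdot,y)$ agrees on the grid with a polynomial of degree at most $\ell+1$ that vanishes at $-1$. By Lemma~\ref{lem:loop} and (F1), this polynomial is $O(D^5/p)$ on $[-1,1]$. Its norm $\|\cdot\|_*$ is therefore $\lesssim\Lambda q_1^{-\ell}D^5/p$. The tail $\sum_{\ell\ge D}\alpha_\ell F_\ell$ is $O(q_1^D)$ and has norm $\lesssim1$. With Lemma~\ref{lem:gadget} we get
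\[
\Big\|\sum_{\ell<D}\alpha_\ell G_\ell(\cdot,y)\Big\|_*\lesssim D^2+\Lambda D^6/p .
\]
The sum is a polynomial of degree at most $D$ in $y$. By (F1), the bound extends to all $y\in[-1,1]$, and two derivatives in $y$ cost a factor $D^4$. Also by (F1), $\sum_{\ell\ge D}\alpha_\ell\,\partial_y^2G_\ell=O(D^4q_1^D)$, which has norm $\lesssim D^4$. Differentiating \eqref{eq:G} gives $\partial_y^2G=(1-t^2)\Delta^{-3/2}$. Hence
\begin{equation}\label{eq:kernel}
\big\|(1-t^2)\,\Delta(t,y)^{-3/2}\big\|_*\lesssim\Lambda_1:=D^6+\Lambda D^{10}/p\qquad\text{for all }y\in[-1,1].
\end{equation}

Let $R_i$ be the Gegenbauer polynomial of degree $i$ and index $3/2$, normalized by $R_i(1)=1$. We use its classical properties \cite[Ch.~18]{DLMF}. The $R_i$ are bounded by one on $[-1,1]$. They are orthogonal for the weight $1-u^2$, with squared norms $8/((i+1)(i+2)(2i+3))$. They satisfy the Rodrigues and product formulas
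\[
(1-u^2)R_i(u)=\frac{(-1)^i}{2^i(i+1)!}\frac{d^i}{du^i}(1-u^2)^{i+1},\qquad
R_i(t)R_i(y)=\frac2\pi\int_0^\pi R_i(u_\phi)\sin^2\!\phi\,d\phi,
\]
where $u_\phi:=ty+\sqrt{(1-t^2)(1-y^2)}\cos\phi$. We also have the elementary integral
\[
\frac2\pi\int_0^\pi(z-u_\phi)^{-3}\sin^2\!\phi\,d\phi=\big((z-ty)^2-(1-t^2)(1-y^2)\big)^{-3/2}=\Delta(t,-y)^{-3/2}.
\]
Expanding $(z-u)^{-3}$ in the $R_i$ and applying the product formula yields
\begin{equation}\label{eq:eigen}
\int_{-1}^1\Delta(t,-y)^{-3/2}R_i(y)(1-y^2)\,dy=\tau_iR_i(t),\qquad
\tau_i:=\int_{-1}^1\frac{R_i(u)(1-u^2)}{(z-u)^3}\,du .
\end{equation}
By the Rodrigues formula and $i$ integrations by parts,
\[
\tau_i=\frac{i+2}2\int_{-1}^1\Big(\frac{1-u^2}{2(z-u)}\Big)^i\frac{1-u^2}{(z-u)^3}\,du .
\]
The integrand is nonnegative, and the ratio in parentheses equals $q_1$ at $u=q_1$. Restricting the integral to $|u-q_1|\le c/(i+1)$ shows that $\tau_i\ge c\,q_1^i$. Thus \eqref{eq:kernel} and \eqref{eq:eigen} give
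\[
\|(1-t^2)R_i\|_*\lesssim\Lambda_1q_1^{-i}.
\]
In addition, $F(t,1)=(1+t)/(z-1)$, so $\|1+t\|_*\lesssim D^2$ by Lemma~\ref{lem:gadget}.

A polynomial $P$ as in the definition of $\Lambda$, with $\ell<D$, can be written as
\[
P=P(1)\,\frac{1+t}2+\sum_{i\le\ell-2}\xi_i\,(1-t^2)R_i .
\]
Integrating against $R_i$ shows that $|\xi_i|\lesssim D^3$. Hence $\|P\|_*\lesssim D^3\Lambda_1q_1^{-\ell}$, and
\[
\Lambda\lesssim D^9+\Lambda D^{13}/p\le D^9+\Lambda/D .
\]
Since $\Lambda$ is finite and $D$ is large, we conclude that $\Lambda\lesssim D^9$.
\end{proof}

\subsection{Proof of Parts (ii) and (iii)}

Fix $\varepsilon'\in(0,1)$ and let $\nu:=\lfloor(1-\varepsilon')\mu\rfloor$. Choose $q_0$ so close to $q$ that some $k_-<k(q_0)$ satisfies $k_-^{1-\varepsilon'}>k$. Then $k_-^{-\nu}\le\rho^{-1+c}$. Write $\psi:=\psi_{q_0}$. We will use
\[
\log^{15}(1/\rho)\le p+1\le\min\{s,\,c_0/\rho\},\qquad D:=\lceil\mu\log^2p\rceil .
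\]
Then $D\lesssim\mu^3$ and $D^{14}\lesssim p^{14/15}\log^{28}p$. So Lemma~\ref{lem:span} applies for small $\rho$.

Let $w_1,\ldots,w_\nu$ be real numbers with $\max|w_i|=o(1)$, and put $B(t):=\prod_{i=1}^\nu(\psi(t)-w_i)$. On $\cB_{q_0}$ we have $|B|\le(1+o(1))^\nu$. Since $\psi(-1)>k_-$, we have $|B|\ge k_-^\nu$ on a fixed disc around $-1$. Let $A$ be the affine function that agrees with $1/B$ at the two zeros $-1$ and $-1-4/p$ of $\chi$. Cauchy's estimate for the derivative of $1/B$ gives $|A|\lesssim k_-^{-\nu}$ on $\cB_{q_0}$.

The function $g:=(1-AB)/\chi$ is analytic on $\cB_{q_0}$. Outside the disc we have $|\chi|\ge c$, and inside it we use the maximum principle. This gives $|g|\lesssim(1+o(1))^\nu k_-^{-\nu}$ on $\cB_{q_0}$. By Lemma~\ref{lem:span},
\begin{equation}\label{eq:M}
\tn{1-AB}<M\qquad\text{for some }M\text{ with }1\le M=o(1/\rho).
\end{equation}

\paragraph*{Part (iii).}
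Take $p=s-1$ and all $w_i=0$. For $j<m$ we have $|\psi(t_j)|\lesssim m/p$, so $|A(t_j)B(t_j)|\le(c'm/p)^\nu$. By \eqref{eq:M}, some $f$ with $\cost_m(f)<M$ is within $Mq_1^D\le p^{-\nu}$ of $1-AB$ on the grid. Thus $|f(t_j)-1|\le(c'm/s)^\nu$ for $j<m$. Lemma~\ref{lem:imitate} gives
\[
\eta^*(m)\le(c'm/s)^\nu=(m/s)^{(1-\varepsilon'+o(1))\mu},
\]
where we used $m=o(s)$. Since $\varepsilon'$ is arbitrary, (iii) follows.

\paragraph*{Part (ii).}
Take $p=\lceil\log^{15}(1/\rho)\rceil-1$, $m=\nu$ and $w_i=\psi(t_{i-1})$. Then $1-AB$ equals one at $t_0,\ldots,t_{m-1}$. It remains to remove the approximation error allowed by $\tn{\cdot}$.

Let $\varphi$ be any function on these $m$ points with $|\varphi|\le1$. The Lagrange interpolant $\tilde g$ of $\varphi/\chi$ is bounded by $(c'p)^m$ on $\cB_{q_0}$. By Lemma~\ref{lem:span} and the choice of $D$,
\[
\tn{\chi\tilde g}\le c'D^9(c'p)^m<q_1^{-D}/2 .
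\]
So $\varphi$ is the sum of a function with $\cost_m\le q_1^{-D}/2$ and a remainder bounded by $1/2$. Repeating this on the remainder shows that the span of the gains is dense in $\mathbb R^m$, and hence equal to it. Therefore $\Theta:=\sup_{|\varphi|\le1}\cost_m(\varphi)$ is finite. It satisfies $\Theta\le q_1^{-D}/2+\Theta/2$, so $\Theta\le q_1^{-D}$.

By the definition of $\tn{\cdot}$, it follows that $\cost_m(f)\le\tn f$ for every $f$. In particular, \eqref{eq:M} gives $\cost_m(1)<M=o(1/\rho)$. By Lemma~\ref{lem:imitate} with $\eta=0$, the pair $(\nu,0)$ is not sufficient. Hence $m^*>(1-\varepsilon')\mu$, which proves (ii). \qed

\begin{thebibliography}{99}\small

\bibitem{TJ} N.~Tran Quang and A.~Jung, ``Learning conditional independence structure for high-dimensional uncorrelated vector processes,'' arXiv preprint, Sept.\ 2016.

\bibitem{TAJ} N.~Tran, O.~Abramenko, and A.~Jung, ``On the sample complexity of graphical model selection from non-stationary samples,'' arXiv:1701.04724.

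\bibitem{MVL} S.~Misra, M.~Vuffray, and A.~Y. Lokhov, ``Information theoretic optimal learning of Gaussian graphical models,'' arXiv:1703.04886.

\bibitem{KKMM} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra, ``Learning some popular Gaussian graphical models without condition number bounds,'' arXiv:1905.01282.

\bibitem{WB} A.~Wille and P.~B\"uhlmann, ``Low-order conditional independence graphs for inferring genetic networks,'' \emph{Stat. Appl. Genet. Mol. Biol.}, vol.~5, 2006.

\bibitem{ATHW} A.~Anandkumar, V.~Y.~F. Tan, F.~Huang, and A.~S. Willsky, ``High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{RKT} J.~Rising, A.~Kulesza, and B.~Taskar, ``An efficient algorithm for the symmetric principal minor assignment problem,'' \emph{Linear Algebra Appl.}, vol.~473, 2015.

\bibitem{UBMR} J.~Urschel, V.-E. Brunel, A.~Moitra, and P.~Rigollet, ``Learning determinantal point processes with moments and cycles,'' arXiv:1703.00539.

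\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, 1984.

\bibitem{KV} W.~Kong and G.~Valiant, ``Estimating learnability in the sublinear data regime,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{LN} N.~Linial and N.~Nisan, ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, vol.~10, 1990.

\bibitem{Bar} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{DG} M.~Duerinckx and A.~Gloria, ``Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius--Mossotti formulas,'' arXiv:1502.03303.

\bibitem{DT} L.~Demanet and A.~Townsend, ``Stable extrapolation of analytic functions,'' arXiv:1605.09601.

\bibitem{Neh} Z.~Nehari, \emph{Conformal Mapping}. McGraw-Hill, 1952.

\bibitem{Riv} T.~J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.

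\bibitem{MP} M.~Minsky and S.~Papert, \emph{Perceptrons}. MIT Press, 1969.

\bibitem{Wac} K.~W. Wachter, ``The limiting empirical measure of multiple discriminant ratios,'' \emph{Ann. Statist.}, vol.~8, 1980.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.

\end{thebibliography}

\end{document}
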